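\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\hat}{\widehat}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newtheorem{remark}{Remark}

\begin{document}

\title[Pivotal limits in multiple isotonic regression]{A short proof of the pivotal limit distribution theory for multiple isotonic regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{multiple isotonic regression, block estimator, pivotal limit distribution, reverse martingale, zero-one law}
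\subjclass[2020]{62G08, 62E20, 60F17}

\begin{abstract}
We revisit pointwise inference for a coordinate-wise nondecreasing regression function $f_0$ on $[0,1]^d$. Deng, Han and Zhang \cite{DHZ21} showed that the average $\hat f_n$ of the block max-min and min-max estimators satisfies
\[
\textstyle\sqrt{n_{\hat u,\hat v}(x_0)}\,\big(\hat f_n(x_0)-f_0(x_0)\big)\rightsquigarrow \sigma\cdot\mathbb{L}_{\bm\alpha},
\]
where $n_{\hat u,\hat v}(x_0)$ counts the design points in a data-driven block and the law of $\mathbb{L}_{\bm\alpha}$ involves no unknown derivative. Their proof rests on the two-sided localization theory of Han and Zhang \cite{HZ20} and on a Hahn-Banach separation argument.

We give a self-contained proof that uses neither. The estimator is bracketed by averages over blocks that contain a fixed box, so no small deviation estimate is required. The only maximal inequality used is Doob's. A single argument covers all smoothness levels, all intrinsic dimensions, and both lattice and uniform random designs, for errors with finite variance.
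\end{abstract}

\maketitle

\section{Introduction}

\subsection{Overview}

Isotonic estimators have no tuning parameter, and one would like the same of confidence intervals (CIs) built from them. The obstacle is that their limit distributions contain unknown derivatives. The relevant earlier work falls into three groups:
\begin{itemize}
\item (\emph{Univariate theory}) Pointwise limits for isotonic regression go back to \cite{Bru70,Wri81}, and are now usually derived from the switching relation of \cite{Gro85}. Pivotal likelihood ratio statistics were introduced in \cite{BW01}.
\item (\emph{Multi-dimensional limit theory}) Block estimators were proposed in \cite{FLN17} and developed in \cite{DZ20}. Han and Zhang \cite{HZ20} found their pointwise limits. The main step there shows that the rescaled sides of the optimal block stay away from $\infty$ (`large deviation') and from $0$ (`small deviation'). The Bayesian theory of \cite{WG23} uses the same technique.
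\item (\emph{Pivots from block sizes}) Building on \cite{HZ20}, Deng, Han and Zhang \cite{DHZ21} discovered that normalizing by the size of the optimal block removes the derivatives. Ren \cite{Ren26} recently treated additive monotone models on a lattice, where each component reduces to a univariate problem.
\end{itemize}

This paper gives a simpler proof of the main theorem of \cite{DHZ21}. We observe
\[
Y_i=f_0(X_i)+\xi_i,\qquad i=1,\dots,n,
\]
where $X_i\in[0,1]^d$ and $f_0$ is nondecreasing in each coordinate. Write $\bar Y|_{[u,v]}$ for the mean of the $Y_i$ with $X_i\in[u,v]$. The block estimators at $x_0\in(0,1)^d$ are
\begin{equation}\label{eq:est}
\hat f_n^-(x_0)\equiv\max_{u\le x_0}\min_{v\ge x_0}\bar Y|_{[u,v]},\qquad
\hat f_n^+(x_0)\equiv\min_{v\ge x_0}\max_{u\le x_0}\bar Y|_{[u,v]},
\end{equation}
where $u,v\in[0,1]^d$ and the inner optimizations skip blocks without design points. Let $\hat u$ be any outer maximizer in the first formula and $\hat v$ any outer minimizer in the second. Put
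\[
\hat f_n\equiv(\hat f_n^-+\hat f_n^+)/2,\qquad n_{\hat u,\hat v}(x_0)\equiv\#\{i:X_i\in[\hat u,\hat v]\}.
\]

The idea of the proof is as follows. After rescaling around $x_0$, blocks become boxes $[-a,b]$ with averages $\V_n(a,b)$, and $\hat u$ becomes $-\hat a_n$. If $a^*$ is the outer maximizer in the limit problem, then for every fixed $b>0$,
\begin{equation}\label{eq:idea}
\min_{b'}\V_n(a^*,b')\ \le\ \max_a\min_{b'}\V_n(a,b')\ \le\ \V_n(\hat a_n,b).
\end{equation}
Every block on the left contains $[-a^*,0]$, and the block on the right contains $[0,b]$. Provided that $a^*>0$, thin blocks therefore never have to be estimated. The positivity of $a^*$ is a property of Gaussian white noise alone, and follows from a zero-one law. For blocks containing a fixed box, the noise averages are reverse martingales in each coordinate, and Doob's inequality bounds them all at once.

Section~\ref{sec:main} states the theorem and compares the two proofs. The proof itself is in the Appendix.

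\subsection{Notation}

Inequalities, products and quotients of vectors are taken coordinate-wise, $\abs{\cdot}$ is the maximum norm, and $e_k$ is the $k$th unit vector. A \emph{box} is a set $[u,v]=\prod_k[u_k,v_k]$, and $\nu[u,v]$ abbreviates $\nu([u,v])$. We set $1/\infty=0$. Weak convergence is written $\rightsquigarrow$, and $\mathcal O_{\mathbf P},\mathfrak o_{\mathbf P}$ are the stochastic order symbols. Numbered statements of \cite{DHZ21,HZ20} refer to the arXiv versions.

\section{Pivotal limit distribution: Isotonic regression}\label{sec:main}

\subsection{The setting of \cite{HZ20,DHZ21}: a review}

Fix $0\le s\le d$ and $\bm\alpha=(\alpha_1,\dots,\alpha_d)$, with $\alpha_k$ a positive integer for $k\le s$ and $\alpha_k=\infty$ for $k>s$. All multi-indices $\bm j$ are supported on $\{1,\dots,s\}$. The \emph{weight} of $\bm j$ is $w(\bm j)\equiv\sum_k j_k/\alpha_k$, and $\bm j$ is \emph{mixed} if it has at least two nonzero entries.

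\begin{assumption}\label{as:A}
The function $f_0$ is coordinate-wise nondecreasing. For $k\le s$, the first nonzero derivative $\partial_k^jf_0(x_0)$, $j\ge1$, has order $\alpha_k$. For every $L>0$, as $\omega\downarrow0$,
\begin{equation}\label{eq:taylor}
f_0(x)=\sum_{w(\bm j)\le1}\frac{\partial^{\bm j}f_0(x_0)}{\bm j!}(x-x_0)^{\bm j}+\mathfrak o(\omega)
\end{equation}
uniformly over $x\in[0,1]^d$ with $\abs{(x-x_0)_k}\le L\omega^{1/\alpha_k}$ for all $k$.
\end{assumption}

\begin{assumption}\label{as:B}
The errors are i.i.d.\ with mean $0$ and variance $\sigma^2\in(0,\infty)$. The design is of one of two kinds:
\begin{itemize}
\item (\emph{Fixed design}) It contains $x_0$ and is a product of $d$ grids in $[0,1]$. The $k$th grid has $n_k=\lfloor n^{\beta_k}\rfloor$ points with spacing $1/n_k$, where $\beta_k>0$ and $\sum_k\beta_k=1$. The coordinates are labelled so that $\alpha_k\beta_k$ is nondecreasing in $k$, and
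\begin{equation}\label{eq:ratio}
\ell\mapsto\frac{\sum_{k=\ell}^d\beta_k}{2+\sum_{k=\ell}^s\alpha_k^{-1}},\qquad 1\le\ell\le d,
\end{equation}
has a unique maximizer $\kappa_*$. We put $n_*\equiv n^{\sum_{k\ge\kappa_*}\beta_k}$.
\item (\emph{Random design}) The $X_i$ are i.i.d.\ uniform on $[0,1]^d$, independently of the errors. We put $\kappa_*\equiv1$ and $n_*\equiv n$.
\end{itemize}
\end{assumption}

For $k\le s$ let $c_k\equiv\partial_k^{\alpha_k}f_0(x_0)/(\alpha_k+1)!$, which is positive by Lemma~\ref{lem:det} below. Define
\[
\omega_n\equiv\Big(\frac{\sigma^2}{n_*}\prod_{k=\kappa_*}^sc_k^{1/\alpha_k}\Big)^{1/(2+\sum_{k=\kappa_*}^s\alpha_k^{-1})}.
\]
The factor contributed to $\omega_n$ by the $c_k$ is the nuisance parameter $K(f_0,x_0)$ of \cite{DHZ21}. The local shape of $f_0$ is described by the polynomial
\begin{align}
F(z)&\equiv\sum_{w(\bm j)=1}\frac{\partial^{\bm j}f_0(x_0)}{\bm j!}\prod_{k\le s}\big(c_k^{-1/\alpha_k}z_k\big)^{j_k}\label{eq:F}\\
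&=\sum_{k\le s}(\alpha_k+1)z_k^{\alpha_k}+\text{mixed terms}.\nonumber
\end{align}

Let $\mu$ be Lebesgue measure on the subspace $\{z\in\R^d:z_k=0\text{ for }k<\kappa_*\}$. Let $W$ be centered Gaussian white noise with $\mathrm{Cov}(W(E),W(E'))=\mu(E\cap E')$. Put
\begin{align*}
A&\equiv\{a\ge0:\ a_k=0\text{ for }k<\kappa_*,\ a_k\le(x_0)_k\text{ for }k>s\},\\
B&\equiv\{b\ge0:\ b_k=0\text{ for }k<\kappa_*,\ b_k\le1-(x_0)_k\text{ for }k>s\},
\end{align*}
and let $A_+,B_+$ be the subsets on which all coordinates $k\ge\kappa_*$ are positive. The process $(a,b)\mapsto W[-a,b]$ on $A\times B$ is a finite sum of Brownian sheets, and we take its continuous version. When $\mu[-a,b]=\prod_{k\ge\kappa_*}(a_k+b_k)$ is positive, set
\[
\V(a,b)\equiv\frac{W[-a,b]+\int_{[-a,b]}F\dd\mu}{\mu[-a,b]}.
\]
Finally, for $a\in A$ and $b\in B$, let
\[
\Phi(a)\equiv\inf_{b'\in B_+}\V(a,b'),\qquad\Psi(b)\equiv\sup_{a'\in A_+}\V(a',b).
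\]

\subsection{Pivotal limit distribution theory}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:A} and \ref{as:B}, the following hold.
\begin{enumerate}
\item Almost surely, $\Phi$ has exactly one maximizer $a^*$ on $A_+$, $\Psi$ has exactly one minimizer $b^*$ on $B_+$, and $\D^-\equiv\Phi(a^*)$ and $\D^+\equiv\Psi(b^*)$ are finite.
\item Let $\mathbb S\equiv\prod_{k=\kappa_*}^d(a_k^*+b_k^*)^{1/2}$. For every measurable choice of $(\hat u,\hat v)$,
\[
\Big(\frac{\hat f_n^-(x_0)-f_0(x_0)}{\omega_n},\frac{\hat f_n^+(x_0)-f_0(x_0)}{\omega_n},\frac{\omega_n}{\sigma}\sqrt{n_{\hat u,\hat v}(x_0)}\Big)\rightsquigarrow(\D^-,\D^+,\mathbb S).
\]
Consequently, with $\mathbb L\equiv\mathbb S\cdot(\D^-+\D^+)/2$,
\[
\sqrt{n_{\hat u,\hat v}(x_0)}\,\big(\hat f_n(x_0)-f_0(x_0)\big)\rightsquigarrow\sigma\cdot\mathbb L.
\]
\item Suppose that $\partial^{\bm j}f_0(x_0)=0$ for every mixed $\bm j$ of weight one supported on $\{\kappa_*,\dots,s\}$. Then $\V$ equals
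\[
\V_{\bm\alpha}(a,b)\equiv\frac{W[-a,b]}{\prod_{k=\kappa_*}^d(a_k+b_k)}+\sum_{k=\kappa_*}^s\frac{b_k^{\alpha_k+1}-a_k^{\alpha_k+1}}{a_k+b_k}.
\]
Thus the law of $\mathbb L$, written $\mathbb L_{\bm\alpha}$ in this case, is free of $\sigma$ and $K(f_0,x_0)$.
\end{enumerate}
\end{theorem}

Under the condition in (3), this is \cite[Theorem 1]{DHZ21}. Our $W[-a,b]$, $A_+$ and $B_+$ are the Gaussian process and the two index sets of that paper. We have set to zero the coordinates $k<\kappa_*$, on which $\V_{\bm\alpha}$ does not depend.

\begin{remark}
The hypothesis in \cite{DHZ21} is that the limit of \cite{HZ20} takes its `explicit form'. We read this in the way their proof uses it: the limit process is a rescaling of $\V_{\bm\alpha}$, which is the condition in (3). It holds in both cases listed there, namely when all mixed derivatives of weight one vanish, and when $\alpha_1,\dots,\alpha_s$ are pairwise coprime. In the second case $w(\bm j)=1$ forces $\alpha_k\mid j_k$ for every $k\le s$, so $\bm j$ is not mixed.
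\end{remark}

\begin{remark}
In \cite{DHZ21} the product defining $\mathbb S$ is printed with upper limit $s$. This agrees with ours when $s=d$, the case written out there. When $s<d$, the last $d-s$ sides of the block also enter the count $n_{\hat u,\hat v}(x_0)$, so the upper limit should be $d$.
\end{remark}

\subsection{Confidence interval}

Theorem~\ref{thm:main}(2) and Slutsky's lemma give the coverage and the length of the CI proposed in \cite{DHZ21}.

\begin{corollary}
Under Assumptions \ref{as:A} and \ref{as:B}, let $\hat\sigma\to\sigma$ in probability, and let $c>0$ satisfy $\Prob(\abs{\mathbb L}=c)=0$. Let $\mathcal I_n$ be the interval with endpoints $\hat f_n(x_0)\pm c\hat\sigma/\sqrt{n_{\hat u,\hat v}(x_0)}$. Then
\[
\Prob\big(f_0(x_0)\in\mathcal I_n\big)\to\Prob(\abs{\mathbb L}\le c),\qquad \abs{\mathcal I_n}/\omega_n\rightsquigarrow2c/\mathbb S.
\]
\end{corollary}

\subsection{Comparison with the approach of \cite{DHZ21}}

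The proof in \cite{DHZ21} is written for $\bm\alpha=(1,\dots,1)$ and $\kappa_*=1$. It imports from \cite{HZ20} that, with high probability, all optimizations may be restricted to a cube $[c^{-1},c]^d$, for both the sample and the limit. It then proves uniqueness in the limit, bounds the joint distribution function from both sides, and removes $K(f_0,x_0)$ by Brownian scaling. We put the $c_k$ into the rescaling from the start, and change the other steps as follows.
\begin{itemize}
\item (\emph{Small deviation}) This estimate is not needed. It is enough that $\Phi=-\infty$ on $A\setminus A_+$, which we prove as one proves that Brownian motion has no derivative at zero. Ren \cite{Ren26} also bypasses small deviations, by splitting a univariate min-max problem into two independent maxima. That splitting is not available for multi-dimensional boxes, where $W[-a,b]$ is not a function of $a$ plus a function of $b$.
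\item (\emph{Large deviation}) As in \cite{HZ20}, long blocks are excluded by their bias. One reverse martingale inequality controls both the noise and the random block counts, without peeling, entropy bounds or concentration inequalities. Iterating Doob's inequality over coordinates is due to \cite{Wic69,Cai70}, and its use for rectangular averages goes back to \cite{Smy73}.
\item (\emph{Uniqueness}) We keep from \cite[Lemma 1]{DHZ21} the device of varying one Gaussian coordinate; see also \cite[Lemma 2.6]{KP90} and \cite{Cox20}. In \cite{DHZ21} the coordinate comes from separating two convex hulls, under a variance condition on all convex combinations. Here it is explicit: it is a weighted integral of $W$ over a half-space.
\item (\emph{Passage to the limit}) The two sides of \eqref{eq:idea} identify the limiting value and the limiting optimizer together. This is the usual pattern of epi-convergence \cite[Chapter 7]{RW98}.
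\end{itemize}
No result of \cite{HZ20} or \cite{DHZ21} is used. Our argument does not give the tail bounds or the extensions to non-uniform random designs found in those papers, which are not part of \cite[Theorem 1]{DHZ21}.

\appendix

\section{Proofs in Section \ref{sec:main}}

Write $\kappa\equiv\kappa_*$. The reflection $(X_i,Y_i)\mapsto((1,\dots,1)-X_i,-Y_i)$ preserves the assumptions and exchanges the two problems in \eqref{eq:est}. We call this `symmetry' and mostly treat the max-min problem.

\subsection{Rescaling}

We first reprove two deterministic facts from \cite[Lemma 1 and Proposition 1]{HZ20}.

\begin{lemma}\label{lem:det}
\textup{(1)} The terms of \eqref{eq:taylor} with $0<w(\bm j)<1$ vanish. For $k\le s$, $\alpha_k$ is odd and $c_k>0$.

\textup{(2)} In the fixed design, $n_k\omega_n^{1/\alpha_k}$ tends to $\infty$ for $k\ge\kappa$ and to $0$ for $k<\kappa$.
\end{lemma}

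\begin{proof}
(1) Suppose that the least positive weight $\theta$ of a nonzero term is below one. Let $H$ be the polynomial on $\R^s$ formed by the terms of weight $\theta$. It is nondecreasing, being the limit of $\omega^{-\theta}\{f_0(x_0+\sum_{k\le s}\omega^{1/\alpha_k}z_ke_k)-f_0(x_0)\}$. It vanishes on the axes, since all its terms are mixed. If $H$ vanishes on the span of $e_1,\dots,e_{k-1}$, then for $z\le0$ in that span and $t\ge0$,
\[
0=H(z)\le H(z+te_k)\le H(te_k)=0.
\]
A polynomial vanishing on an orthant is zero, so $H$ vanishes on the span of $e_1,\dots,e_k$. By induction $H=0$, a contradiction. The other claims follow from the monotonicity of $f_0(x_0+te_k)=f_0(x_0)+(\alpha_k+1)c_kt^{\alpha_k}+\mathfrak o(\abs{t}^{\alpha_k})$.

(2) Let $\rho>0$ be the maximum of \eqref{eq:ratio}. Then $n_k\omega_n^{1/\alpha_k}$ has exact order $n^{\gamma_k}$, where $\gamma_k\equiv\beta_k-\rho/\alpha_k$. The sum $\sum_{k\ge\ell}\gamma_k$ equals $2\rho$ at $\ell=\kappa$ and is smaller for every other $\ell\le d+1$. Hence $\gamma_\kappa>0$, and $\gamma_{\kappa-1}<0$ if $\kappa>1$. Finally, $\gamma_k$ has the sign of $\alpha_k\beta_k-\rho$, which is nondecreasing in $k$.
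\end{proof}

Let $r_{n,k}\equiv(\omega_n/c_k)^{1/\alpha_k}$ for $k\le s$ and $r_{n,k}\equiv1$ for $k>s$. By the definition of $\omega_n$,
\[
N\equiv n_*\prod_{k\ge\kappa}r_{n,k}=\sigma^2/\omega_n^2\to\infty.
\]
The map $x\mapsto(x-x_0)/r_n$ sends $X_i$ to a point $Z_i$, and $[0,1]^d$ to a box $Q_n$. On $Q_n$ define
\[
\mu_n\equiv\frac1N\sum_i\delta_{Z_i},\qquad W_n\equiv\frac1{\sigma\sqrt N}\sum_i\xi_i\delta_{Z_i},\qquad F_n(z)\equiv\frac{f_0(x_0+r_nz)-f_0(x_0)}{\omega_n}.
\]
For blocks containing design points we have the exact identity
\[
\V_n(a,b)\equiv\frac{\bar Y|_{[x_0-r_na,\,x_0+r_nb]}-f_0(x_0)}{\omega_n}=\frac{W_n[-a,b]+\int_{[-a,b]}F_n\dd\mu_n}{\mu_n[-a,b]}.
\]

Here $a,b\ge0$ and $-a,b\in Q_n$. In the coordinates $k<\kappa$ we round $-a$ and $b$ towards $0$ onto the rescaled grid, which does not change the design points in $[-a,b]$. Let $A_n,B_n$ be the resulting ranges of $a,b$, and let $\hat a_n\in A_n$, $\hat b_n\in B_n$ correspond to $\hat u,\hat v$. By Lemma~\ref{lem:det}(2), the rescaled mesh tends to $\infty$ for $k<\kappa$ and to $0$ for $k\ge\kappa$. Therefore
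\begin{equation}\label{eq:domains}
\text{within any bounded set, $A_n=A$ and $B_n=B$ for all large $n$.}
\end{equation}

Let $\lambda_n\equiv\E\mu_n$. It is Lebesgue measure on $Q_n$ in the random design, and equals $\mu_n$ in the fixed design. In both cases it is a product measure, and $\lambda_n(R)\to\mu(R)$ for each box $R\subset[-a,b]$ with $(a,b)\in A\times B$. Moreover, for every box $R\subset Q_n$,
\begin{equation}\label{eq:moments}
\E W_n(R)^2=\lambda_n(R),\qquad\mathrm{Var}\big(\mu_n(R)\big)\le\lambda_n(R)/N.
\end{equation}

By Lemma~\ref{lem:det}(1), $F_n-F\to0$ uniformly on $\{z\in Q_n:\abs z\le L\}$ for each $L$. In particular $F$ is nondecreasing. The mixed terms in \eqref{eq:F} have degree less than $\alpha_k$ in $z_k$, so for $k\le s$,
\begin{equation}\label{eq:growth}
F(z+Le_k)\to\infty\quad\text{as }L\to\infty,\text{ locally uniformly in }z.
\end{equation}
We will combine this with the following bound on the bias. Let $f$ be nondecreasing on $R=[-a,b]$, let $0\le L\le b_k$, and let $\nu$ be a nonzero finite measure on $R$. Then
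\begin{equation}\label{eq:bias}
\frac{\nu(R\cap\{z_k\le L\})}{\nu(R)}\le\frac34
\quad\Longrightarrow\quad
\frac{\int_Rf\dd\nu}{\nu(R)}\ge\frac34f(-a)+\frac14f(-a+Le_k).
\end{equation}
Indeed, $f\ge f(-a)$ on $R$, and $f\ge f(-a+Le_k)\ge f(-a)$ on $R\cap\{z_k>L\}$.

\subsection{The noise}

We use Cairoli's form of Doob's inequality \cite{Cai70}. Let $M(t)$, $t\in[u,v]$, be a right-continuous process. Suppose that for each $k$ there is a filtration in which $t_k\mapsto M(t)$ is a martingale for all values of the other coordinates. Then for $p>1$,
\begin{equation}\label{eq:doob}
\E\sup_t\abs{M(t)}^p\le\Big(\frac p{p-1}\Big)^{pd}\,\E\abs{M(v)}^p.
\end{equation}
Indeed, a supremum of $\abs M$ over the other coordinates is a submartingale in $t_k$, so Doob's inequality removes the coordinates one at a time. For reverse martingales, \eqref{eq:doob} holds with $M(u)$ on the right.

\begin{lemma}\label{lem:noise}
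Let $S=[-a_0,b_0]$ with $(a_0,b_0)\in A\times B$, and let $R$ range over boxes.
\begin{enumerate}
\item We have $\sup_{R\subset S}\abs{\mu_n(R)-\mu(R)}=\mathfrak o_{\mathbf P}(1)$. Also $W_n[-a,b]\rightsquigarrow W[-a,b]$ as processes on $A\times B$, in the topology of locally uniform convergence.
\item If $\mu(S)>0$, then
\[
\sup_{S\subset R\subset Q_n}\frac{\abs{W_n(R)}}{\lambda_n(R)}=\mathcal O_{\mathbf P}(1),\qquad
\sup_{S\subset R\subset Q_n}\Big|\frac{\mu_n(R)}{\lambda_n(R)}-1\Big|=\mathfrak o_{\mathbf P}(1),
\]
and $W[-a,b]/\mu[-a,b]$ is almost surely bounded over $(a,b)\in A\times B$ with $a\ge a_0$, $b\ge b_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) This is the classical invariance principle (cf.\ \cite{Wic69}); we include a proof that covers both designs. By \eqref{eq:moments}, $\mu_n(R)\to\mu(R)$ in probability for each $R\subset S$. Sandwiching between boxes with vertices on a fine grid makes this uniform. Lindeberg's theorem, applied given the design, then yields the finite-dimensional convergence of $W_n$.

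It remains to show asymptotic equicontinuity. For a box $T\subset S$, the process $t\mapsto W_n(T\cap\{z\le t\})$ is a martingale in $t_k$, in the filtration generated by the design and the $\xi_i$ with $Z_{i,k}\le t_k$. By \eqref{eq:doob} and inclusion-exclusion,
\begin{equation}\label{eq:forward}
\E\sup_{R\subset T}\abs{W_n(R)}^p\le C_{p,d}\,\E\abs{W_n(T)}^p.
\end{equation}
Split each error into a bounded centered part and a centered part of small variance. By \eqref{eq:forward} with $p=2$ and $T=S$, the second part contributes uniformly little, so we may assume the errors bounded. Then $\E W_n(T)^4\le C\mu(T)^2+\mathfrak o(1)$. In each direction $k\ge\kappa$, cut $S$ into $\mathcal O(1/\delta)$ slabs $T$ of width $\delta$. Summing \eqref{eq:forward} with $p=4$ over the slabs gives
\[
\E\max_T\sup_{R\subset T}\abs{W_n(R)}^4=\mathcal O(\delta)+\mathfrak o(1).
\]
Moving one face of a box in $S$ by at most $\delta$ adds or removes the design points of at most two boxes, each inside a slab. Equicontinuity follows.

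(2) Let $\nu$ be $W_n$ or $\mu_n-\lambda_n$, and take $n$ so large that $\lambda_n(S)>0$. First keep the lower vertex of $S$ fixed, and put
\[
M(b)\equiv\nu[-a_0,b]/\lambda_n[-a_0,b],\qquad b\in Q_n,\ b\ge b_0.
\]
We claim that $M$ is a reverse martingale in $b_k$ for $\mathcal F_t\equiv\sigma(M(b):b_k\ge t)$. To see this, randomize the data in the slab $\{-a_{0,k}\le z_k\le t\}$. In the fixed design, permute its layers of errors uniformly at random. In the random design, redraw the $k$th coordinates of its points independently and uniformly on $[-a_{0,k},t]$. This preserves the law of $M$, and leaves $M(b)$ unchanged when $b_k\ge t$.

Now let $b_k\le t$, and let $b'$ be $b$ with its $k$th coordinate raised to $t$. Each point of $[-a_0,b']$, with its error, lands in $[-a_0,b]$ with probability $\lambda_n[-a_0,b]/\lambda_n[-a_0,b']$, and no other point does. Given the original data, the new value of $M(b)$ thus has mean $M(b')$. Hence $\E[M(b)\mid\mathcal F_t]=M(b')$, as claimed.

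By \eqref{eq:doob} and \eqref{eq:moments}, $\E\sup_bM(b)^2$ is at most $4^d/\lambda_n(S)$ for $\nu=W_n$, and at most $4^d/(N\lambda_n(S))$ for $\nu=\mu_n-\lambda_n$. The same holds with any other vertex of $S$ kept fixed. For a general $R=[-a,b]\supset S$, use in each coordinate the identity
\[
\bm1_{[-a_k,b_k]}=\bm1_{[-a_k,b_{0,k}]}+\bm1_{[-a_{0,k},b_k]}-\bm1_{[-a_{0,k},b_{0,k}]}.
\]
It writes $\nu(R)$ as a signed sum of $3^d$ terms $\nu(R')$, where $S\subset R'\subset R$ and $R'$ shares a vertex with $S$. Since $\lambda_n(R')\le\lambda_n(R)$, the two displayed bounds follow. By (1), the first bound passes to $W$ uniformly over finite families of boxes, and then to all boxes by continuity.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(1)}

\begin{proof}
The process $\V$ is continuous wherever $\mu[-a,b]>0$. Only the coordinates $\kappa\le k\le s$ are unbounded in $B$. Hence Lemma~\ref{lem:noise}(2), \eqref{eq:growth} and \eqref{eq:bias} show that, almost surely,
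\begin{equation}\label{eq:coercive}
\V(a,b)\to\infty\text{ as }\abs b\to\infty,\text{ uniformly for $a$ in compact subsets of }A_+.
\end{equation}
So on $A_+$ we have $\Phi(a)=\min_{b\in B}\V(a,b)$, and $\Phi$ is finite and continuous there. On the closed set $A$, $\Phi$ is upper semicontinuous, as an infimum of continuous functions. By the symmetric form of \eqref{eq:coercive}, $\Phi(a)\le\V(a,b)\to-\infty$ as $\abs a\to\infty$, for any fixed $b\in B_+$. Thus $\Phi$ attains a finite maximum on $A$.

\smallskip
\noindent\emph{The maximizers lie in $A_+$.} Fix $k\ge\kappa$, an integer $L\ge1$ and $b\in B_+$, and let $A'\equiv\{a\in A:a_k=0,\ \abs a\le L\}$. For $0<t\le1$, let $b^t$ be $b$ with its $k$th coordinate multiplied by $t$, and put
\[
U_t\equiv t^{-1/2}\max_{a\in A'}W[-a,b^t].
\]
By scaling in the $k$th coordinate, the law of $U_t$ does not depend on $t$. Also $U_1$ is the sum of the non-degenerate Gaussian variable $W[0,b]$ and the independent finite variable $\max_{a\in A'}(W[-a,b]-W[0,b])$. Therefore
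\[
\Prob(U_{1/j}<-1\text{ for infinitely many }j)\ge\Prob(U_1<-1)>0.
\]
The event on the left is a tail event for the independent restrictions of $W$ to the slabs $\{b_k/(j+1)<z_k\le b_k/j\}$. By Kolmogorov's zero-one law it has probability one. Along those $j$, for all $a\in A'$,
\[
\Phi(a)\le\V(a,b^{1/j})\le-\frac{\sqrt j}{\mu[-a,b]}+F(b)\to-\infty.
\]
Taking the union over $k$ and $L$ shows that $\Phi=-\infty$ on $A\setminus A_+$ almost surely.

\smallskip
\noindent\emph{The maximizer is unique.} Fix $k\ge\kappa$ and a rational $q>0$. Choose a bounded function $\phi$ that is positive on $\{z_k<-q\}$, is zero elsewhere, and has $\int\phi^2\dd\mu=1$. Let $\bar\phi(a,b)$ be its $\mu$-average over $[-a,b]$. Then $\zeta\equiv\int\phi\dd W$ is standard normal with $\mathrm{Cov}(\V(a,b),\zeta)=\bar\phi(a,b)$, so $\V-\zeta\bar\phi$ is independent of $\zeta$. Hence the family
\[
\Phi_t(a)\equiv\min_{b\in B}\big\{\V(a,b)+(t-\zeta)\bar\phi(a,b)\big\},\qquad a\in A_+,\ t\in\R,
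\]
is independent of $\zeta$, and $\Phi_\zeta=\Phi$. By \eqref{eq:coercive} the minimum is attained and is continuous in $(t,a)$.

If $a_k\le q$, then $\bar\phi(a,\cdot)=0$ and $\Phi_t(a)$ is constant in $t$. If $a_k>q$, then $\bar\phi(a,\cdot)>0$ and $\Phi_t(a)$ is strictly increasing in $t$. So if $\Phi_t$ has a maximizer with $a_k>q$, then no $\Phi_{t'}$ with $t'>t$ has a maximizer with $a_k\le q$. Thus there is at most one $t$ for which $\Phi_t$ has maximizers of both kinds. By independence, $\zeta$ equals this $t$ with probability zero. Two distinct maximizers of $\Phi$ would be separated by one of the countably many pairs $(k,q)$, so the maximizer is almost surely unique.

The claims for $\Psi$ follow by symmetry.
\end{proof}

We have shown that $a^*$ is the only maximizer of $\Phi$ on all of $A$. This is the form used below.

\subsection{Proof of Theorem \ref{thm:main}(2) and (3)}

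\begin{proof}
We use the almost sure representation theorem \cite[Theorem 1.10.4 and Addendum 1.10.5]{vdVW96}: if random elements of a metric space converge weakly to a separable limit, then the underlying samples can be realized on one probability space, each with its original law, so that the convergence is almost sure. We may therefore assume that the convergences in Lemma~\ref{lem:noise}(1) hold almost surely. Then, by \eqref{eq:domains}, almost surely
\begin{equation}\label{eq:conv}
\V_n(a_n,b_n)\to\V(a,b)\quad\text{if }A_n\times B_n\ni(a_n,b_n)\to(a,b)\text{ and }\mu[-a,b]>0.
\end{equation}
For the integral term in $\V_n$, use $F_n\to F$ and approximate $F$ uniformly by step functions on boxes.

Fix $\eta\in(0,1)$. By part (1) there is a deterministic $h\in A_+\cap B_+$ with $\Prob(a^*\ge h,\ b^*\ge h)>1-\eta$. Let $G_n$ be the event that $a^*\ge h$, $b^*\ge h$, and
\[
\abs{W_n(R)}\le C\mu_n(R),\qquad\tfrac45\lambda_n(R)\le\mu_n(R)\le\tfrac65\lambda_n(R)
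\]
for every box $R\subset Q_n$ that contains $[-h,0]$ or $[0,h]$. By Lemma~\ref{lem:noise}(2), we can choose $C$ so that $\Prob(G_n)>1-2\eta$ for large $n$. For large $n$, all these boxes contain design points on $G_n$. Fix a sample point outside the null sets above that lies in infinitely many $G_n$, and let $n\to\infty$ along those indices.

We first show that, for $a_n\in A_n$ and $b_n\in B_n$,
\begin{equation}\label{eq:long}
\V_n(a^*,b_n)\to\infty\text{ if }\abs{b_n}\to\infty,\qquad
\V_n(a_n,b^*)\to-\infty\text{ if }\abs{a_n}\to\infty.
\end{equation}
By symmetry it suffices to prove the first claim. Passing to subsequences, we may assume that $b_{n,k}\to\infty$ for one $k\le s$. Fix $L>0$. For large $n$, the part of $[-a^*,b_n]$ with $z_k\le L$ carries at most half of the $\lambda_n$-mass of this box. Indeed, its share tends to zero if $k\ge\kappa$, and it is one of at least two grid layers if $k<\kappa$. So it carries at most $3/4$ of the $\mu_n$-mass, and \eqref{eq:bias} gives
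\[
\liminf_n\V_n(a^*,b_n)\ge-C+\tfrac34F(-a^*)+\tfrac14F(-a^*+Le_k).
\]
Letting $L\to\infty$ and using \eqref{eq:growth} proves \eqref{eq:long}.

Now put $\D_n^\mp\equiv(\hat f_n^\mp(x_0)-f_0(x_0))/\omega_n$, and let $b_n$ minimize $\V_n(a^*,\cdot)$ over $B_n$. For each $b\in B_+$, the box $[0,b]$ eventually contains design points, and then \eqref{eq:est} gives
\begin{equation}\label{eq:sandwich}
\V_n(a^*,b_n)\le\D_n^-\le\V_n(\hat a_n,b).
\end{equation}
Since $\V_n(a^*,b_n)\le\V_n(a^*,0)\to\V(a^*,0)$, the sequence $b_n$ is bounded by \eqref{eq:long}. Applying \eqref{eq:conv} along its convergent subsequences yields
\[
\liminf_n\D_n^-\ge\min_{b\in B}\V(a^*,b)=\Phi(a^*).
\]
By \eqref{eq:sandwich}, $\V_n(\hat a_n,b^*)$ is then bounded below, so $\hat a_n$ is bounded by \eqref{eq:long}. Consider any subsequence along which $\hat a_n$ converges, say to $a\in A$. Along it, \eqref{eq:conv} and \eqref{eq:sandwich} give
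\[
\Phi(a^*)\le\liminf_n\D_n^-\le\limsup_n\D_n^-\le\inf_{b\in B_+}\V(a,b)=\Phi(a).
\]
As $a^*$ is the only maximizer of $\Phi$ on $A$, we get $a=a^*$. Hence $\hat a_n\to a^*$ and $\D_n^-\to\D^-$.

We have shown that $(\abs{\hat a_n-a^*}+\abs{\D_n^--\D^-})\bm1_{G_n}\to0$ almost surely. Since $\eta$ is arbitrary, $(\hat a_n,\D_n^-)\to(a^*,\D^-)$ in probability. By symmetry $(\hat b_n,\D_n^+)\to(b^*,\D^+)$ in probability, on the same space. Finally,
\[
\frac{\omega_n^2}{\sigma^2}\,n_{\hat u,\hat v}(x_0)=\mu_n[-\hat a_n,\hat b_n]\to\mu[-a^*,b^*]=\mathbb S^2
\]
in probability. This proves (2).

Under the condition in (3), $F(z)=\sum_{k=\kappa}^s(\alpha_k+1)z_k^{\alpha_k}$ on the support of $\mu$. Since each $\alpha_k+1$ is even, the average of $F$ over $[-a,b]$ is $\sum_{k=\kappa}^s(b_k^{\alpha_k+1}-a_k^{\alpha_k+1})/(a_k+b_k)$. Hence $\V=\V_{\bm\alpha}$.
\end{proof}

\end{document}
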